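# Exact smoothing for reversible hidden Markov models: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kon Kam King, Papaspiliopoulos and Ruggiero showed that the smoothing distributions of a hidden Markov model are explicit finite mixtures under four conditions: reversibility, duality with a death process, conjugacy and stability under products. Their proof combines a filtering theorem, a separate backward induction and the forward–backward factorisation. We replace these three stages by one three-line identity, obtained by writing the joint law of a hidden state and the data as a product of symmetric operators. This gives the same theorem with the same weights, and the formulae for filtering, prediction and likelihood follow from it. A three-state example shows that the fourth condition cannot be omitted.

## 1 Introduction

A hidden Markov model describes data $y_0,\dots,y_T$ through an unobserved Markov process, the *signal*, whose current state determines the law of each observation. Conditioning a state on the earlier data gives its *predictive* distribution. Adding the current observation gives the *filtering* distribution, and using the whole record gives the *smoothing* distribution. See Cappé et al. (2005) for background.

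Beyond finite state spaces and linear Gaussian systems, these laws rarely have closed forms. Chaleyat-Maurel and Genon-Catalot (2006, 2009) studied models in which they are finite mixtures whose size grows with the data. For filtering, Papaspiliopoulos and Ruggiero (2014) traced this property to a duality between the signal and a death process. Kon Kam King, Papaspiliopoulos and Ruggiero (2020), henceforth KPR, then obtained a general mixture formula for smoothing. This is their Theorem 4, the main result of that paper and the subject of this one. Ascolani et al. (2023) and Boetti and Ruggiero (2024) treated further signals, and Malgieri et al. (2026) studied the large-sample behaviour of the Wright–Fisher mixtures.

The proof in KPR prepares the final multiplication of two mixtures in three stages. The past is handled by the filtering theorem of Papaspiliopoulos and Ruggiero, a recursion on probability measures that requires a prediction formula and Bayes' rule for mixtures. The future is handled by a second induction, on functions. A conditional independence argument joins the two. Boetti and Ruggiero (2024, Propositions 3.1 and 3.2) follow the same plan.

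Here we start from the integral that defines the smoothing law. It is a product of transition and multiplication operators, all symmetric with respect to the reversible measure. After the factors belonging to the past are transposed, past and future have the same form, and the assumptions say directly how to evaluate it. No filtering distribution is computed along the way, and there is one normalisation, at the end.

The use of time symmetry has precedents. Moving the root of a reversible model is the pulley principle of Felsenstein (1981), applied to ancestral states by Yang et al. (1995), and unnormalised operator products are standard for hidden Markov models. Papaspiliopoulos and Ruggiero (2014, Proposition 2.2) combine detailed balance with duality for one prediction step. KPR note that their backward index sets and parameters are the forward ones for reversed data. Closest to our argument are Ascolani et al. (2023, Remark 2.1, Proposition 3.2 and Theorem 3.4), who equate forward and backward propagation for Fleming–Viot signals, treat three adjacent times symmetrically, and then proceed by recursion. Our contribution is to apply the symmetry to the whole record at once, which makes the separate stages unnecessary in the general theorem.

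Section 2 states and illustrates the results, and Section 3 examines the fourth assumption. A short discussion follows. The proofs are in the Appendix and rely on none of the results just cited.

## 2 Exact inference for reversible signals

### 2.1 Setting and inferential goals

Let $X_0,\dots,X_T$ be the signal at times spaced by $\Delta$, with values in a measurable space $\mathcal X$, initial law $\pi$ and one-step kernel $P$. Given the signal, the observations are independent and $Y_j$ has density $f_{X_j}(\cdot)$. For fixed data $y_{0:T}$ and $0\le i\le T$, define a measure $\Gamma_i$ by

$$
\Gamma_i(\varphi)=\int_{\mathcal X^{T+1}}\varphi(x_i)\prod_{j=0}^T f_{x_j}(y_j)\;\pi(\mathrm dx_0)\prod_{j=1}^T P(x_{j-1},\mathrm dx_j),\qquad \varphi\ge0. \tag{1}
$$

Its total mass is the likelihood $p(y_{0:T})$, which we take to be positive and finite so that conditioning is defined. The smoothing distribution is $\nu_{i|0:T}=\Gamma_i/p(y_{0:T})$. The filtering and predictive distributions are written $\nu_{i|0:i}$ and $\nu_{i|0:i-1}$.

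For nonnegative measurable functions $u,v$, put

$$
\langle u,v\rangle=\int uv\,\mathrm d\pi,\qquad Pu(x)=\int u(x')P(x,\mathrm dx'),\qquad F_yu(x)=f_x(y)u(x).
$$

Since all integrands are nonnegative, Tonelli's theorem justifies every change in the order of integration.

### 2.2 Sufficient conditions

We use the four assumptions of KPR, writing each as an identity.

**Assumption 1 (Reversibility).** The measure $\pi(\mathrm dx)P(x,\mathrm dx')$ is symmetric in $(x,x')$. Equivalently,

$$
\langle u,Pv\rangle=\langle Pu,v\rangle. \tag{2}
$$

Taking $u=1$ and $v$ the indicator of a $\pi$-null set shows that $P$ respects equality $\pi$-almost everywhere. Identities between functions may therefore be read in that sense.

Let $\mathcal M=\mathbb Z_+^K$, ordered coordinatewise, and let $\mathcal S\subseteq\mathbb R^l$. Either $K$ or $l$ may be zero. The dual process has a deterministic component in $\mathcal S$, which solves an autonomous differential equation, and a pure-death component in $\mathcal M$. Started from $(\mathbf n,\theta)$, it is at $(\mathbf m,\Theta_\Delta(\theta))$ after time $\Delta$ with probability $p_{\mathbf n,\mathbf m}(\Delta;\theta)$, for $\mathbf m\le\mathbf n$.

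**Assumption 2 (Duality).** The signal is dual to this process with respect to functions $h_{\mathbf n,\theta}:\mathcal X\to[0,\infty)$, where $h_{\mathbf 0,\theta_0}=1$ for some $\theta_0$. At time $\Delta$, this reads

$$
Ph_{\mathbf n,\theta}=\sum_{\mathbf m\le\mathbf n}p_{\mathbf n,\mathbf m}(\Delta;\theta)\,h_{\mathbf m,\Theta_\Delta(\theta)}. \tag{3}
$$

**Assumption 3 (Conjugacy).** Each $g_{\mathbf n,\theta}=h_{\mathbf n,\theta}\,\pi$ is a probability measure, with finite marginal density $\mu_{\mathbf n,\theta}(y)=\int f_x(y)\,g_{\mathbf n,\theta}(\mathrm dx)$. For some maps $t$ and $\tau$, the prior $g_{\mathbf n,\theta}$ and the observation $y$ give the posterior $g_{t(y,\mathbf n),\tau(y,\theta)}$. That is,

$$
F_yh_{\mathbf n,\theta}=\mu_{\mathbf n,\theta}(y)\,h_{t(y,\mathbf n),\tau(y,\theta)}. \tag{4}
$$

When $\mu_{\mathbf n,\theta}(y)=0$, both sides of (4) vanish almost everywhere.

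**Assumption 4 ($h$-stability).** For some maps $d$ and $e$ and constants $C$,

$$
h_{\mathbf m,\theta}\,h_{\mathbf n,\theta'}=C_{\mathbf m,\mathbf n,\theta,\theta'}\,h_{d(\mathbf m,\mathbf n),e(\theta,\theta')}. \tag{5}
$$

Integrating (5) gives $C_{\mathbf m,\mathbf n,\theta,\theta'}=\langle h_{\mathbf m,\theta},h_{\mathbf n,\theta'}\rangle\ge0$.

KPR also assume a Euclidean state space, transition densities, bounded $h$, increasing $t$ and death rates of a particular form. We need none of these. When $\pi$ has a density, $g_{\mathbf n,\theta}$ has the density they call $g(x,\mathbf n,\theta)$.

### 2.3 Recursive formulae

#### 2.3.1 Forward and backward weights

An *array* is a triple $a=(\mathbf M,\theta,w)$ consisting of a finite set $\mathbf M\subset\mathcal M$, a parameter $\theta\in\mathcal S$ and nonnegative weights $(w_{\mathbf n})_{\mathbf n\in\mathbf M}$. Write $|a|$ for the sum of the weights, and $\mathcal B(\mathbf M)$ for the finite set of $\mathbf m$ such that $\mathbf m\le\mathbf n$ for some $\mathbf n\in\mathbf M$. The recursions of KPR are built from an update and a propagation:

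$$
\begin{aligned}
U_ya&=\big(t(y,\mathbf M),\,\tau(y,\theta),\,w^U\big),& w^U_{\mathbf m}&=\sum_{\mathbf n\in\mathbf M:\ t(y,\mathbf n)=\mathbf m}w_{\mathbf n}\,\mu_{\mathbf n,\theta}(y),\\
Qa&=\big(\mathcal B(\mathbf M),\,\Theta_\Delta(\theta),\,w^Q\big),& w^Q_{\mathbf m}&=\sum_{\mathbf n\in\mathbf M:\ \mathbf n\ge\mathbf m}w_{\mathbf n}\,p_{\mathbf n,\mathbf m}(\Delta;\theta).
\end{aligned}\tag{6}
$$

Starting from $o=(\{\mathbf 0\},\theta_0,1)$, set

$$
\begin{aligned}
a_i&=U_{y_i}Q\cdots U_{y_1}QU_{y_0}\,o=:\big(\mathbf M_i,\,\vartheta_i,\,v^{(i)}\big),\\
b_i&=QU_{y_{i+1}}\cdots QU_{y_T}\,o=:\big(\overleftarrow{\mathbf M}_i,\,\overleftarrow\vartheta_i,\,\overleftarrow w^{(i+1)}\big),
\end{aligned}\tag{7}
$$

with $a_0=U_{y_0}o$ and $b_T=o$. Let $w^{(i)}=v^{(i)}/|a_i|$. The proof will show that $|a_i|>0$.

These are the quantities of KPR. The sets and parameters are those of their equations (12) and (18), where the subscripts are $i|0{:}i$ and $i|i{+}1{:}T$. Their equation (15) is (6) with a normalisation after each update, weights sent to the same index being added. Since both maps in (6) commute with scaling the weights, it produces $w^{(i)}$. Finally, $b_i=QU_{y_{i+1}}b_{i+1}$ reads

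$$
\overleftarrow w^{(i+1)}_{\mathbf m}=\sum_{\substack{\mathbf n\in\overleftarrow{\mathbf M}_{i+1}\\ t(y_{i+1},\mathbf n)\ge\mathbf m}}\overleftarrow w^{(i+2)}_{\mathbf n}\,\mu_{\mathbf n,\overleftarrow\vartheta_{i+1}}(y_{i+1})\;p_{t(y_{i+1},\mathbf n),\mathbf m}\big(\Delta;\tau(y_{i+1},\overleftarrow\vartheta_{i+1})\big),
$$

which is their equation (19).

#### 2.3.2 Smoothing

**Theorem 1** (KPR, Theorem 4). *Under Assumptions 1–4, for every $0\le i\le T$,*

$$
\nu_{i|0:T}=\sum_{\mathbf m\in\overleftarrow{\mathbf M}_i}\ \sum_{\mathbf n\in\mathbf M_i}w^{(i)}_{\mathbf m,\mathbf n}\;g_{d(\mathbf m,\mathbf n),\,e(\overleftarrow\vartheta_i,\vartheta_i)},
$$

*where the weights are nonnegative, sum to one and satisfy*

$$
w^{(i)}_{\mathbf m,\mathbf n}\propto\overleftarrow w^{(i+1)}_{\mathbf m}\,w^{(i)}_{\mathbf n}\,C_{\mathbf m,\mathbf n,\overleftarrow\vartheta_i,\vartheta_i}.
$$

The proof opens the Appendix. Informally, a reversible chain seen from time $i$ consists of two copies of the same chain started at $X_i$, one generating the past data and the other the future data. Rules (3) and (4) evaluate both likelihoods, and rule (5) multiplies them.

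#### 2.3.3 Filtering, prediction and likelihood

The formulae in Theorems 1 and 2 and Proposition 3 of KPR come from the same computation. For $i\ge1$, let $\mathbf M_i'$ and $\vartheta_i'$ be the set and parameter of $Qa_{i-1}$, and let $w^{(i-1)\prime}$ be its weights divided by $|a_{i-1}|$.

**Corollary 2.** *Under Assumptions 1–3,*

$$
\nu_{i|0:i}=\sum_{\mathbf n\in\mathbf M_i}w^{(i)}_{\mathbf n}g_{\mathbf n,\vartheta_i},\qquad
\nu_{i|0:i-1}=\sum_{\mathbf n\in\mathbf M'_i}w^{(i-1)\prime}_{\mathbf n}g_{\mathbf n,\vartheta'_i}\quad(i\ge1),
$$

$$
p(y_{0:T})=\mu_{\mathbf 0,\theta_0}(y_0)\prod_{i=1}^T\sum_{\mathbf n\in\mathbf M'_i}w^{(i-1)\prime}_{\mathbf n}\mu_{\mathbf n,\vartheta'_i}(y_i),
$$

*and the cost-to-go function is*

$$
p(y_{i+1:T}\mid X_i=x)=\sum_{\mathbf m\in\overleftarrow{\mathbf M}_i}\overleftarrow w^{(i+1)}_{\mathbf m}h_{\mathbf m,\overleftarrow\vartheta_i}(x).
$$

*The last identity holds $\pi$-almost everywhere, and for every $x$ if (3) and (4) do.*

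### 2.4 Illustration

The dualities for the following two models are given by Papaspiliopoulos and Ruggiero (2014).

#### 2.4.1 Cox–Ingersoll–Ross signals

With $\pi=\mathrm{Ga}(\delta/2,\theta_0)$ and Poisson observations, $g_{m,\theta}=\mathrm{Ga}(\delta/2+m,\theta)$ and $h_{m,\theta}(x)\propto x^me^{-(\theta-\theta_0)x}$. Exponents add under multiplication, so the components in Theorem 1 are

$$
\mathrm{Ga}\big(\delta/2+m+n,\ \overleftarrow\vartheta_i+\vartheta_i-\theta_0\big).
$$

#### 2.4.2 Wright–Fisher signals

With $\pi=\mathrm{Dir}(\boldsymbol\alpha)$ and multinomial observations, the dual has no deterministic component. If $B$ is the multivariate beta function, then $h_{\mathbf m}(\mathbf x)=\mathbf x^{\mathbf m}B(\boldsymbol\alpha)/B(\boldsymbol\alpha+\mathbf m)$, and Theorem 1 becomes

$$
\nu_{i|0:T}\propto\sum_{\mathbf m,\mathbf n}\overleftarrow w^{(i+1)}_{\mathbf m}w^{(i)}_{\mathbf n}\,\frac{B(\boldsymbol\alpha+\mathbf m+\mathbf n)}{B(\boldsymbol\alpha+\mathbf m)B(\boldsymbol\alpha+\mathbf n)}\;\mathrm{Dir}(\boldsymbol\alpha+\mathbf m+\mathbf n).
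$$

## 3 The role of $h$-stability

Assumption 4 enters only in the last step of the proof. Without it, the smoothing law is still a finite mixture of the normalised measures $h_{\mathbf m,\overleftarrow\vartheta_i}h_{\mathbf n,\vartheta_i}\pi$. The assumption serves to place these measures in the original family.

KPR raise the possibility that it follows from conjugacy, and leave the point undecided. The next result shows that it does not, even in the presence of reversibility and duality.

**Proposition 3.** *There is a three-state model satisfying Assumptions 1–3 in which a smoothing distribution is not a mixture of the measures $g_{\mathbf n,\theta}$. In particular, Assumptions 1–3 do not imply Assumption 4.*

The example is in the Appendix. The obstruction concerns the given conjugate family, since on a finite state space one can always pass to a larger one.

## 4 Discussion

The proof uses reversibility to transpose the past, duality and conjugacy to evaluate a product of operators, and $h$-stability to multiply two sums. One evaluation serves both directions of time, so the filtering theorem becomes a consequence of the argument instead of an input. The weights, and hence the cost of computing them, are those of KPR.

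The variants mentioned in KPR need no further argument. For unequal time intervals or sample sizes, each factor $P$, $Q$, $F_y$ and $U_y$ carries its own time index. For a $\sigma$-finite $\pi$, identities (9) and (10) below still follow from (2)–(5), because their derivation never uses the mass of $\pi$. Theorem 1 then holds whenever the components in (10) are probability measures. One may also start the signal from a finite mixture $\sum_{\mathbf n}w_{\mathbf n}g_{\mathbf n,\theta}$, by using its array in place of $o$ in $a_i$ and its $\pi$-density in place of the left-hand $1$ in (9).

## Appendix

### Proof of Theorem 1

For an array $a=(\mathbf M,\theta,w)$, let $Ha=\sum_{\mathbf n\in\mathbf M}w_{\mathbf n}h_{\mathbf n,\theta}$. Multiply (3) and (4) by $w_{\mathbf n}$ and sum over $\mathbf n$. The resulting coefficients are those in (6), so

$$
PH=HQ,\qquad F_yH=HU_y,\qquad\text{and also}\qquad Ho=1. \tag{8}
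$$

Write $F_j=F_{y_j}$. For every measurable $\varphi\ge0$,

$$
\begin{aligned}
\Gamma_i(\varphi)&=\big\langle 1,\ F_0PF_1\cdots PF_i\,(\varphi\cdot PF_{i+1}\cdots PF_T1)\big\rangle\\
&=\big\langle F_iP\cdots F_1PF_01,\ \varphi\cdot PF_{i+1}\cdots PF_T1\big\rangle\\
&=\langle Ha_i,\ \varphi\cdot Hb_i\rangle .
\end{aligned}\tag{9}
$$

The first line is (1), integrated in the order $x_T,\dots,x_0$. The second holds because every operator is symmetric: $P$ by (2), and $F_j$ because it multiplies by a function. For the third, write $1=Ho$ in both products and move $H$ to the left through each factor by (8). This leaves the two products in (7).

Thus $\Gamma_i=(Hb_i)(Ha_i)\,\pi$, and $|a_i|>0$ because $\Gamma_i\neq0$. Expanding the product by (5) gives

$$
\Gamma_i=|a_i|\sum_{\mathbf m\in\overleftarrow{\mathbf M}_i}\ \sum_{\mathbf n\in\mathbf M_i}\overleftarrow w^{(i+1)}_{\mathbf m}\,w^{(i)}_{\mathbf n}\,C_{\mathbf m,\mathbf n,\overleftarrow\vartheta_i,\vartheta_i}\;g_{d(\mathbf m,\mathbf n),\,e(\overleftarrow\vartheta_i,\vartheta_i)}. \tag{10}
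$$

The coefficients are nonnegative and each $g$ has mass one. Dividing by the total mass proves the theorem. $\square$

### Proof of Corollary 2

Identities (8) and (9), and the positivity of $|a_i|$, do not use Assumption 4. Applied to the record $y_{0:i}$, identity (9) says that the unnormalised filter is $(Ha_i)\pi$. This gives the filtering formula and $p(y_{0:i})=|a_i|$.

For prediction, (2) and (8) give

$$
|a_{i-1}|\,\nu_{i|0:i-1}(\varphi)=\langle Ha_{i-1},P\varphi\rangle=\langle HQa_{i-1},\varphi\rangle .
$$

Summing the weights of $a_i=U_{y_i}Qa_{i-1}$ shows that $|a_i|/|a_{i-1}|=\sum_{\mathbf n}w^{(i-1)\prime}_{\mathbf n}\mu_{\mathbf n,\vartheta_i'}(y_i)$. Since $|a_0|=\mu_{\mathbf 0,\theta_0}(y_0)$, the stated product telescopes to $|a_T|=p(y_{0:T})$.

Finally, the cost-to-go function is $PF_{i+1}\cdots PF_T1$, which equals $Hb_i$ by (8). $\square$

### Proof of Proposition 3

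Take two independent chains on $\{0,1\}$, each jumping from $0$ to $1$ at rate $1$ and from $1$ to $0$ at rate $9$. Their sum $X$ is a Markov chain on $\{0,1,2\}$ with generator

$$
L=\begin{pmatrix}-2&2&0\\ 9&-10&1\\ 0&18&-18\end{pmatrix}.
$$

It is reversible for $\pi=(81,18,1)/100$, so Assumption 1 holds. Let the observation be $Y=\mathbf 1\{X>0\}$. Take $K=0$, and set

$$
\mathcal S=\big\{\theta:\{0,1,2\}\to[0,\infty)\ :\ \langle1,\theta\rangle=1,\ \ \theta(2)\le2\theta(1)\big\},\qquad h_\theta=\theta.
$$

The set $\mathcal S$ is compact and convex, and contains the constant function $1$.

The equation $\dot\theta=L\theta$ has solution $\Theta_s(\theta)=e^{sL}\theta$, for which the duality identity is immediate. We must check that this flow stays in $\mathcal S$. It preserves nonnegativity and $\langle1,\theta\rangle$. Along it, $z=2\theta(1)-\theta(2)$ satisfies

$$
\dot z=18\theta(0)-38\theta(1)+20\theta(2)=-19z+18\theta(0)+\theta(2)\ge-19z.
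$$

Hence $z$ stays nonnegative, and Assumption 2 holds.

An observation multiplies $\theta(1)$ and $\theta(2)$ by the same factor, so the posterior has its $\pi$-density in $\mathcal S$. Let $\tau(y,\theta)$ be this density, or $\theta$ itself if $y$ has probability zero. Then Assumption 3 holds.

Now take $\Delta=(\log3)/10$ and $y_0=y_1=y_2=1$. After time $\Delta$, each two-state chain is at $0$ with probability $3/5$ if it started at $1$, and $14/15$ if it started at $0$. For $u=(0,1,1)$, this gives

$$
Pu(1)=1-\frac35\cdot\frac{14}{15}=\frac{11}{25},\qquad Pu(2)=1-\Big(\frac35\Big)^2=\frac{16}{25}.
$$

By (9), the $\pi$-density of $\nu_{1|0:2}$ is proportional to $u\,(Pu)^2$, hence to $(0,121,256)$. Since $256>2\cdot121$, this density lies outside $\mathcal S$. Every mixture of the measures $g_\theta$ has its density in $\mathcal S$, so $\nu_{1|0:2}$ is not such a mixture. By Theorem 1, Assumption 4 fails. $\square$
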